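\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1.5in]{geometry}

\newtheorem{remark}{Remark}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}

\DeclareMathOperator{\supp}{supp}
\DeclareMathOperator{\Lip}{Lip}
\DeclareMathOperator{\Diffeo}{Diff}
\DeclareMathOperator{\tr}{tr}
\newcommand{\Id}{\mathrm{Id}}
\newcommand{\D}{\mathrm{D}}
\newcommand{\dd}{\,\mathrm{d}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\norm}[1]{\left\lVert#1\right\rVert}
\newcommand{\Llog}{L_{\mathrm{logdet}}}
\newcommand{\Ldiv}{L_{\mathrm{div}}}

\title{How Conservation of Mass Turns a Log-Determinant Penalty into a Score}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\textbf{Abstract:}
Can one characterize the minimizer of a log-determinant-regularized loss without computing the derivative of a determinant? Heilenk\"otter showed that an invertible network trained with this loss learns the forward operator, corrected by the score of its own output distribution. We give a proof of a few lines under the same assumptions. We add a constant to the loss, written as the total mass of the output distribution, after which the variation of the determinant has coefficient zero. The proof uses neither matrix calculus nor integration by parts. The companion theorem on divergence regularization is proved in the same format.

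\section*{Introduction}
An invertible network that has been fitted to a measurement process can be run backwards to solve the corresponding inverse problem. The training loss then decides what this reconstruction knows about the prior. For a squared error with a log-determinant penalty of weight $\tau$, Heilenk\"otter \cite[Theorem~1]{H} proved that the optimal network $\varphi$ satisfies
\begin{align*}
    \varphi(x)=Ax-\tau\,(\nabla\log q)(\varphi(x)),
\end{align*}
where $A$ is the forward operator and $q$ is the density of the network output. Inverting $\varphi$ therefore involves a step along the score of $q$, much as Tweedie's formula \cite{Efron} expresses the posterior mean by a step along the score of the data.

The original derivation passes through the divergence of an inverse Jacobian matrix and the second derivatives of $\varphi^{-1}$, which are assembled into $\nabla\log q$ at the end. Is any such computation necessary? We show that it can be left out, since all the information needed about the determinant is in the change-of-variables formula that defines $q$.

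\subsubsection*{Paper Structure and Key Contributions}
After fixing the setting, we record two elementary facts about invertible maps and compare our argument with the existing approaches. Our contribution is the proof of Theorem~\ref{thm:logdet}, the log-determinant theorem. To cover both theorems of \cite{H}, we also prove its result on divergence regularization. There, the argument is a compact form of Hyv\"arinen's \cite{Hyv}, and we claim no new idea. A Gaussian example closes the paper.

\section{Problem Setting and Assumptions}
The setting is that of \cite{H}. Let $X=\R^n$ and $Y=\R^m$, let $A:X\to Y$ be any linear map, and let
\begin{align*}
    y^\delta=Ax+\eta,\qquad z^\delta=A^\ast y^\delta,\qquad \eta\sim\mathcal N(0,\delta^2\Id).
\end{align*}
The unknown $x$ is independent of $\eta$ and has a positive density $p\in C^1(X)$.\footnote{For a $C^1$ density with zeros, both theorems hold on $\{p>0\}$. In the first proof, take $h$ supported in this set. In the second, put $s=0$ outside it, where $\nabla p=0$.} Invertible models belong to $\Diffeo^2(X)$, the set of $C^2$ bijections of $X$ with $C^2$ inverse, and we write $J_\varphi:=|\det\D\varphi|$. For a weight $\tau>0$, called $\hat\delta^2$ in \cite{H}, the two losses are
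\begin{align*}
    \E\Bigl(\tfrac12\lVert\varphi(x)-y^\delta\rVert^2-\tau\log J_\varphi(x)\Bigr)
    \quad\text{and}\quad
    \E\Bigl(\tfrac12\lVert\varphi(x)-z^\delta\rVert^2-\tau\,\nabla\cdot\varphi(x)\Bigr),
\end{align*}
where the first requires $Y=X$. The noise is centered and independent of $x$, so it only adds the constants $\frac12\E\norm{\eta}^2$ and $\frac12\E\norm{A^\ast\eta}^2$. As in \cite{Arndt,H}, we drop them and work with
\begin{align}
    \Llog(\varphi)&=\int_X p(x)\Bigl(\tfrac12\norm{\varphi(x)-Ax}^2-\tau\log J_\varphi(x)\Bigr)\dd x,\label{eq:logdet}\\
    \Ldiv(\varphi)&=\int_X p(x)\Bigl(\tfrac12\norm{\varphi(x)-A^\ast Ax}^2-\tau\,\nabla\cdot\varphi(x)\Bigr)\dd x.\label{eq:div}
\end{align}
It is a standing assumption in \cite{H} that the expectations in the losses exist. Accordingly, we call a model \emph{admissible} for a loss if both of its terms are integrable, and we minimize over admissible models. As in \cite{H}, the existence of a minimizer of (\ref{eq:logdet}) is not part of the claim.

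\section{Preliminaries}
\subsection{Conservation of Mass}
Let $\varphi\in\Diffeo^2(X)$. By change of variables, the density $q=\varphi_\#p$ of $\varphi(x)$ is given by
\begin{align}\label{eq:push}
    q(\varphi(x))\,J_\varphi(x)=p(x).
\end{align}
In particular, $q=(p/J_\varphi)\circ\varphi^{-1}$ is positive and $C^1$. Keeping $q$ fixed, we can also substitute any other invertible map in $\int_X q(y)\dd y=1$:
\begin{align}\label{eq:mass}
    \int_X q(\psi(x))\,J_\psi(x)\dd x=1\qquad\text{for every }\psi\in\Diffeo^2(X).
\end{align}

\subsection{Perturbation of Invertible Neural Networks}
A variational argument needs admissible competitors. They are supplied by the contraction argument behind invertible residual networks \cite{Behrmann}.

\begin{lemma}\label{lem:perturb}
Let $\varphi\in\Diffeo^2(X)$ be admissible for (\ref{eq:logdet}) and let $h\in C_c^\infty(X,X)$. For small $|t|$, the map $\varphi_t:=\varphi+th$ lies in $\Diffeo^2(X)$ and is admissible. Moreover, $J_t:=J_{\varphi_t}$ and $\partial_tJ_t$ are continuous in $(t,x)$.
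\end{lemma}
\begin{proof}
We have $\varphi_t=(\Id+tg)\circ\varphi$, where $g=h\circ\varphi^{-1}$ is $C^2$ with compact support. If $|t|\Lip(g)<1$, then $\Id+tg$ is bijective by Banach's fixed point theorem and has a $C^2$ inverse by the inverse function theorem. Admissibility is preserved because $\varphi_t=\varphi$ outside a compact set. Finally, $\det\D\varphi_t$ is a polynomial in $t$ with continuous coefficients, and it does not vanish for these $t$.
\end{proof}

\section{Related Work}
We know of three earlier routes to the equation of Theorem~\ref{thm:logdet}. Each uses admissible perturbations, change of variables, differentiation under the integral and the fundamental lemma of the calculus of variations. Our proof uses only these, so we describe what the others need in addition.

The proof in \cite{H} differentiates the determinant by Jacobi's formula, applies a product rule for matrix fields and integrates by parts. It then converts the divergence of $(\D\varphi)^{-1}$ into the gradient of $\log J_{\varphi^{-1}}$.

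A shorter route comes from optimal transport. For $A=\Id$, minimizing (\ref{eq:logdet}) corresponds to one step of the scheme of Jordan, Kinderlehrer and Otto \cite{JKO} for the heat equation, written in terms of maps. Their method of perturbing in the output space adapts to any $A$; see also \cite[Section~3.1]{LiuWang} and \cite[Appendix~C]{Wang}. One factors the Jacobian of $(\Id+tg)\circ\varphi$, computes $\partial_t\det(\Id+t\D g)|_{t=0}=\nabla\cdot g$, and integrates by parts against $q$. None of these three steps occurs below.

The closest idea is the path-gradient identity of variational inference, due to Roeder, Wu and Duvenaud \cite{Roeder} and stated for the entropy in \cite[Appendix~A]{Lim}. It also rests on the fact that total mass has derivative zero. To apply it here, one rewrites the penalty through the entropy of the moving density $q_t=(\varphi_t)_\#p$, differentiates $\log q_t(\varphi_t(x))$ in both occurrences of $t$, and discards one term because $\int\partial_tq_t=0$. This requires $q_t(y)$, which is defined through $\varphi_t^{-1}$, to be jointly differentiable in $(t,y)$. We instead pull back a single fixed density, so there is no entropy, no family of output densities and no moving inverse to differentiate.

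Identity (\ref{eq:mass}) itself is classical. It says that $q(\psi)J_\psi$ is a null Lagrangian \cite{Ball,Olver}, or a free Lagrangian in the terminology of Iwaniec and Onninen \cite{IO}, and adding such terms to an energy is an old device. Our observation is that the weight $\tau q$ removes the determinant from the first variation of (\ref{eq:logdet}).

\section{Theoretical Results}
Both losses involve derivatives of the model. In each case, we add an integral whose value does not depend on the model and whose integrand cancels these derivatives. The cancellation holds to first order for the log-determinant and exactly for the divergence.

\subsection{Regularization by Log-Jacobian-Determinant}
Raising the Jacobian $J$ at a point lowers the integrand of (\ref{eq:logdet}) at the rate $\tau p/J$, and it raises the integrand of (\ref{eq:mass}) at the rate $q(\varphi)$. By (\ref{eq:push}), these rates agree up to the factor $\tau$.

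\begin{theorem}[{\cite[Theorem~1]{H}}]\label{thm:logdet}
Let $\varphi\in\Diffeo^2(X)$ minimize (\ref{eq:logdet}) and let $q=\varphi_\#p$. Then
\begin{align}\label{eq:main}
    \varphi(x)=Ax-\tau\,(\nabla\log q)(\varphi(x))\qquad\text{for all }x\in X.
\end{align}
\end{theorem}

\begin{proof}
Fix $h\in C_c^\infty(X,X)$, take $\varphi_t$ and $J_t$ from Lemma~\ref{lem:perturb}, and put $\dot J=\partial_tJ_t|_{t=0}$. By (\ref{eq:mass}), the function
\begin{align*}
    t\;\longmapsto\;\Llog(\varphi_t)+\tau\int_X q(\varphi_t)\,J_t\dd x
\end{align*}
equals $\Llog(\varphi_t)+\tau$, so it is minimal at $t=0$. Its integrands and their $t$-derivatives are continuous in $(t,x)$ and do not depend on $t$ outside the compact set $\supp h$. We may thus differentiate under the integral:
\begin{align*}
    0=\int_X p\,\langle\varphi-Ax,h\rangle
    +\tau\Bigl(q(\varphi)-\frac{p}{J_0}\Bigr)\dot J
    +\tau J_0\,\langle(\nabla q)(\varphi),h\rangle\dd x.
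\end{align*}
By (\ref{eq:push}), $J_0=p/q(\varphi)$. Hence the middle term vanishes, and
\begin{align*}
    0=\int_X p\,\bigl\langle\varphi-Ax+\tau(\nabla\log q)(\varphi),\,h\bigr\rangle\dd x.
\end{align*}
Since $h$ is arbitrary and $p>0$, the continuous field paired with $h$ is zero everywhere.
\end{proof}

For the reconstruction $x^\ast=\varphi^{-1}(y^\delta)$, the theorem gives the Tweedie-type equation $Ax^\ast=y^\delta+\tau\nabla\log q(y^\delta)$. Conservation of mass also yields a partial converse, which we use only in the example of Section~\ref{sec:example}. It is a version of the familiar monotonicity criterion for optimal transport maps.

\begin{remark}\label{rem:converse}
Suppose that an admissible $\varphi\in\Diffeo^2(X)$ satisfies (\ref{eq:main}) and that $\langle A(x'-x),\varphi(x')-\varphi(x)\rangle\ge0$ for all $x,x'$. Then $\varphi$ minimizes (\ref{eq:logdet}).

Indeed, let $W_x(y)=\frac12\norm{y-Ax}^2+\tau\log q(y)$. By (\ref{eq:main}), $\nabla W_x(y)=A\varphi^{-1}(y)-Ax$, so $\langle\nabla W_x(y),y-\varphi(x)\rangle\ge0$. Thus $W_x$ is nondecreasing along every ray from $\varphi(x)$. For an admissible $\psi$, put $r=q(\psi)J_\psi/p$. Then (\ref{eq:push}), the bound $\log r\le r-1$ and (\ref{eq:mass}) give
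\begin{align*}
    \Llog(\psi)-\Llog(\varphi)
    &=\E\bigl(W_x(\psi(x))-W_x(\varphi(x))-\tau\log r(x)\bigr)\\
    &\ge\tau\,\E\bigl(1-r(x)\bigr)=0.
\end{align*}
\end{remark}

\subsection{Regularization by Divergence}
For the second loss, the constant we add is zero, written as the integral of a divergence. Invertibility plays no role, so models may be arbitrary admissible $C^1$ maps. Let $s=\nabla\log p$. The standing assumption on expectations includes $\E\norm{s(x)}^2<\infty$, since otherwise (\ref{eq:square}) below would be infinite for every admissible model.

\begin{theorem}[{\cite[Theorem~2]{H}}]\label{thm:div}
On admissible models, the loss (\ref{eq:div}) differs by a constant from
\begin{align}\label{eq:square}
    \E\Bigl(\tfrac12\norm{\varphi(x)-\bigl(A^\ast Ax-\tau\nabla\log p(x)\bigr)}^2\Bigr).
\end{align}
The unconstrained minimizer of this equivalent loss is $\varphi_{\mathrm{div}}=A^\ast A-\tau\nabla\log p$.
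\end{theorem}

\begin{proof}
Put $u=\varphi-A^\ast A$. Since $\nabla\cdot(pu)=p\,(\nabla\cdot\varphi-\tr(A^\ast A)+\langle s,u\rangle)$, we have pointwise
\begin{align*}
    &p\Bigl(\tfrac12\norm{u}^2-\tau\nabla\cdot\varphi\Bigr)+\tau\,\nabla\cdot(pu)\\
    &\qquad=p\Bigl(\tfrac12\norm{u+\tau s}^2-\tfrac{\tau^2}{2}\norm{s}^2-\tau\tr(A^\ast A)\Bigr).
\end{align*}
Integration gives the first claim once we know that $\int_X\nabla\cdot(pu)\dd x=0$. Both $pu$ and its divergence are integrable, by admissibility and the Cauchy--Schwarz inequality. For $\chi\in C_c^\infty(X)$ with $\chi(0)=1$, it follows that
\begin{align*}
    \int_X\nabla\cdot(pu)\dd x
    &=\lim_{\varepsilon\to0}\int_X\chi(\varepsilon x)\,\nabla\cdot(pu)\dd x\\
    &=-\lim_{\varepsilon\to0}\varepsilon\int_X\langle(\nabla\chi)(\varepsilon x),pu\rangle\dd x=0.
\end{align*}
Finally, (\ref{eq:square}) is nonnegative, and among continuous maps it vanishes only at $\varphi_{\mathrm{div}}$.
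\end{proof}

This recovers the link to maximum-a-posteriori (MAP) estimation.

\begin{corollary}[{\cite[Corollary~1]{H}}]
If $p$ is strongly log-concave and $\tau=\delta^2$, then $\varphi_{\mathrm{div}}$ is bijective and $\varphi_{\mathrm{div}}^{-1}(z^\delta)$ is the MAP estimate.
\end{corollary}
\begin{proof}
For each $z\in X$, the function $x\mapsto\frac12\norm{Ax}^2-\langle z,x\rangle-\delta^2\log p(x)$ is strongly convex. Its gradient $\varphi_{\mathrm{div}}(x)-z$ therefore vanishes at exactly one point, its minimizer. For $z=z^\delta$, this function is $\delta^2$ times the negative log-posterior, up to a constant.
\end{proof}

\section{A Gaussian Example}\label{sec:example}
Take $X=Y=\R$, a standard normal prior and $Ax=ax$ with $a>0$. For $\varphi(x)=cx$ with $c\neq0$, the output density is $\mathcal N(0,c^2)$, and (\ref{eq:main}) becomes $c=a+\tau/c$. Its roots are
\begin{align*}
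    c_\pm=\tfrac12\bigl(a\pm\sqrt{a^2+4\tau}\bigr).
\end{align*}
By Remark~\ref{rem:converse}, $c_+$ gives a minimizer among all admissible invertible models. The negative root does not, because replacing $c_-$ by $|c_-|$ keeps the penalty and lowers the squared error. Thus (\ref{eq:main}) alone is not sufficient for optimality. For the divergence loss, $\varphi_{\mathrm{div}}(x)=(a^2+\tau)x$, and inversion gives the Tikhonov reconstruction $ay^\delta/(a^2+\tau)$.

\section*{Conclusion}
The score in the log-determinant theorem appears because the output density keeps total mass one under every change of variables. Adding this mass to the loss cancels the variation of the Jacobian and leaves the gradient of the density in its place. The proof of Theorem~\ref{thm:logdet} uses only the continuity of $A$ and minimality under small, compactly supported perturbations. It therefore applies unchanged to continuous nonlinear forward operators and to local minimizers.

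\end{document}
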